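# Optimal Convergence Rates of Sampled-Data Extremum Seeking for Smooth Stable Plants by Extrapolation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast extremum seeking can converge on an unknown nonlinear plant sampled at a fixed period. The plant is finite-dimensional, stable and of class $C^k$ with $k\ge3$. Its steady-state cost has a unique nondegenerate minimum, and only the cost is measured. If no mode is hidden, that is, uncontrollable or unobservable at the optimum, a suitably tuned extrapolation loop drives input and state to the optimum doubly exponentially. If the hidden modes decay faster than $e^{-\lambda t}$, the input converges like $e^{-k\lambda t/2}$, however slow the other modes are. For deterministic controllers, the exponent $k\lambda/2$ is optimal over this class, and the doubly exponential law is optimal up to its inner constant. These rates refer to the noise-free case. Small disturbances of size $\sigma$ leave a residual error $\mathcal O(\sqrt\sigma)$.

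## I. Introduction

Extremum seeking (ES) adjusts the input of an unknown plant until its steady-state cost is minimal, using only measurements of that cost. The method is a century old (see [1]). Its standard theory requires the loop to be much slower than the plant. This applies to the stability theorems in [2], [3] and to sampled-data schemes, which let the plant settle before each measurement [4]. Exact exponential convergence is obtained in [5] with a decaying dither, but for dynamic plants the rate is proportional to the product of two small parameters. Faster designs use additional structure, such as a static map [5], [6], a Wiener–Hammerstein plant [7], or a target that minimizes the cost jointly in state and input [8]. Fitting a dynamic model to transients in order to avoid waiting goes back at least to [9]. Metsch, Neuhauser, Jouffroy, Laleg-Kirati and Reger [10] proposed to compute the limit of an ES loop from its transient by Richardson extrapolation. They treat a scalar quadratic objective, with and without an exponential drift, and leave general statements and several inputs open.

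In this article, we ask how much of a transient can be eliminated by any method. We answer this for stable $C^k$ plants, $k\geq3$, with a unique nondegenerate optimum and any finite number of states and inputs. The sampling period is fixed, and three tuning parameters have to pass plant-dependent thresholds. Without noise, the results are as follows.

1. Without hidden modes, input and state converge like $\exp(-e^{bt})$ for some $b>0$.
2. If the hidden modes have modulus below $\theta$, the input converges like $\theta^{kt/2}$. For $C^\infty$ plants, every exponential input rate is therefore possible.
3. Over these classes, deterministic controllers cannot improve the second rate, and can improve the first only in the value of $b$. We also find the exact trade-off between the decay of the dither and the accuracy of the extracted limit.

We know of no earlier ES guarantee for general nonlinear plants that is faster than the plant, and of no matching lower bound. Several of our tools are known. The extraction law is a constrained Shanks transformation [11] in the spirit of [12]. The dither comes from Sontag's argument for universal inputs of polynomial systems [13], applied to a Carleman linearization [14]. We also use a strong stable manifold [15]. The lower bound for static maps is an adversary argument of the kind used for root finding in [16].

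Section II states the problem and the extraction law. Section III presents the loop and the results, Section IV gives examples, and Section V discusses limitations. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Problem formulation

Let $k\ge3$ be an integer, let $U=[-1,1]^m$, and let $X\subset\mathbb R^n$ be compact. We allow $n=0$, which gives a static map. For $t=0,1,2,\dots$ the plant is
$$x_{t+1}=F(x_t,u_t)+\omega_t,\qquad y_t=h(x_t,u_t)+\nu_t,\qquad x_0\in X.\tag{1}$$
The maps $F$ and $h$ are $C^k$ near $X\times U$, and $F(X\times U)\subset X$. The disturbances are arbitrary subject to $|\omega_t|,|\nu_t|\le\sigma$. Sampling a $C^k$ differential equation with period $T$ and held inputs leads to this form. We make two assumptions.

**(A1)** For constant input $u$ and $\sigma=0$, the state converges to a point $\ell(u)$, uniformly in $(x_0,u)\in X\times U$.

**(A2)** The cost $f(u):=h(\ell(u),u)$ has a unique minimizer $L$, which is interior to $U$. With $x^*:=\ell(L)$, the matrix $A:=\partial_xF(x^*,L)$ has spectral radius below one, and $\nabla^2f(L)$ is positive definite.

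The map $\ell$ is continuous as a uniform limit. It is $C^k$ near $L$ by the implicit function theorem. A *controller* is any deterministic rule that computes an input $u_t\in U$ and an estimate $L_t$ of $L$ from $y_0,\dots,y_{t-1}$.

We write finite input sequences as words, with $u^j$ for $j$ repetitions of $u$. Let $H(x;u_0\dots u_j)$ be the undisturbed output at time $j$ from the initial state $x$. Put $B:=\partial_uF(x^*,L)$ and
$$\Omega_N(x):=\Big(h(x,L),\ \big(\partial_uH(x;uL^j)|_{u=L}\big)_{0\le j\le N}\Big).$$
This vector consists of the output and the sensitivities of later outputs to an input pulse.

An eigenvalue $\mu$ of $A$ is *hidden* if $\operatorname{rank}[A-\mu I,\,B]<n$, or if it has an eigenvector in the kernel of $D\Omega_N(x^*)$ for every $N$. For $0\le\theta<1$, let $\mathcal P(k,\theta)$ be the class of plants, of any order, whose hidden eigenvalues all have modulus below $\theta$.

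Thus $\mathcal P(k,0)$ consists of the plants without hidden modes. It contains every plant whose linearization at the optimum is controllable and observable. Every plant belongs to $\mathcal P(k,\theta)$ once $\theta$ exceeds the spectral radius of $A$.

### B. Accelerated convergence

Let $S$ be the shift, $(Sy)_j=y_{j+1}$. If $y_j=\Lambda_0+C\mu^j$, the polynomial $q(z)=(z-\mu)/(1-\mu)$ gives $q(S)y=\Lambda_0$. We need a version of this for many unknown ratios.

Call a real polynomial $p$ *admissible* if $\deg p\le N$, $p(1)=1$, and the absolute values of its coefficients sum to at most $N$. Given $y_0,\dots,y_{2N}$, the *extracted limit* is the number $\Lambda$ in a solution of the linear program
$$\min_{\Lambda\in\mathbb R,\ p\text{ admissible}}\ \max_{0\le j\le N}\big|(p(S)y)_j-\Lambda\big|.\tag{2}$$
Suppose that some admissible $q$ satisfies $|(q(S)y)_j-\Lambda_0|\le\eta$ for $0\le j\le N$. Then the minimum in (2) is at most $\eta$. For the minimizing $p$, the number $(q(S)p(S)y)_0$ lies within $N\eta$ of both $\Lambda$ and $\Lambda_0$. Hence
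$$|\Lambda-\Lambda_0|\le2N\eta.\tag{3}$$
No separation of the ratios is needed, so resonances cause no difficulty.

## III. Theory

We describe the loop and estimate the effect of one cycle. We then treat plants without and with hidden modes. Finally, we show that a drift prevents further acceleration.

### A. The loop

The loop depends on $m,k,\theta$, on integers $N,G$, and on amplitudes $a_0\ge a_1\ge\dots>0$. It uses models of the form
$$Y(\pi;\xi_0\dots\xi_j):=W(\xi_j)P(\xi_{j-1})\cdots P(\xi_0)z_0.\tag{4}$$
Here $z_0\in\mathbb R^N$. The entries of the $N\times N$ matrix $P$ and the row $W$ are polynomials in $\xi\in\mathbb R^m$ of degree below $k$ in each variable. The vector $\pi$ lists their coefficients and $z_0$. It ranges over the cube $\Pi=\{\|\pi\|_\infty\le N\}$.

Let $\Xi:=\{0,\dots,k-1\}^m$. Appendix B provides a word $d=d_0\dots d_{D-1}$ over $\Xi$, depending only on $m,k,N$, such that
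$$|Y(\pi;dw)-Y(\pi';dw)|\le C\max_{j<D}|Y(\pi;d_0\dots d_j)-Y(\pi';d_0\dots d_j)|\tag{5}$$
for all $\pi,\pi'\in\Pi$ and all words $w$ over $\mathbb R^m$. The constant is uniform over words $w$ of bounded length with bounded letters. The word $d$ is our dither.

**Start.** Hold each point of $U\cap G^{-1}\mathbb Z^m$ for $G$ steps. Let $\hat u$ be the point with the smallest final output, and hold it for $G$ more steps.

Then run the following cycle with $a=a_0,a_1,\dots$ in turn.

**Step 1 (dither).** Apply $\hat u+ad_j$ for $j<D$, and denote the outputs by $y_j$. Choose $\hat\pi\in\Pi$ minimizing $\max_{j<D}|y_j-Y(\hat\pi;d_0\dots d_j)|$. Predict the response to future inputs by
$$\hat H(u_0\dots u_j):=Y\Big(\hat\pi;\ d\ \tfrac{u_0-\hat u}{a}\dots\tfrac{u_j-\hat u}{a}\Big).$$

**Step 2 (extrapolate).** For each $\xi\in\Xi$, apply (2) to the numbers $\hat H((\hat u+a\xi)^{j+1})$, $0\le j\le2N$. Interpolate the extracted limits by a polynomial $Q(\xi)$ of degree below $k$ in each variable. Let $\hat\xi$ minimize $|\nabla Q|$ on the closed unit ball, and put $\hat u^+:=\hat u+a\hat\xi$.

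**Step 3 (steer).** For $v=(v_0,\dots,v_{N-1})$ with $|v_j|\le Na$, let $w_i$ be the word $(\hat u^++v_0)\dots(\hat u^++v_{N-1})(\hat u^+)^i$. With the unit vectors $\mathbf e_l$, define the following prediction of $\Omega_N$:
$$\hat\Omega_i(v):=\Big(\hat H(w_i\hat u^+),\ \Big(\tfrac{\hat H(w_i(\hat u^++a\mathbf e_l)(\hat u^+)^j)-\hat H(w_i(\hat u^+-a\mathbf e_l)(\hat u^+)^j)}{2a}\Big)_{l\le m,\ 0\le j\le N}\Big).$$
Choose $v$ and a monic real polynomial $p$ of degree at most $N$ minimizing
$$\max_{0\le i\le2N}\big|\big((S-1)p(S)\hat\Omega(v)\big)_i\big|.\tag{6}$$
The roots of $p$ must lie in $|z|\le(1-1/N)\theta$. For $\theta=0$ we require $p=1$. Apply the $N$ inputs $\hat u^++v_j$, and replace $\hat u$ by $\hat u^+$.

A cycle lasts $M:=D+N$ steps. The estimate $L_t$ is the current $\hat u$, and is zero during the start. Ties are broken by a fixed rule. Inputs are projected onto $U$, which has no effect in the regime analyzed below.

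For the analysis, shift coordinates so that $L=0$ and $x^*=0$. Split $\mathbb R^n=E_{\rm f}\oplus E_{\rm s}$ into the spectral subspaces of $A$ for the fast eigenvalues $|\mu|<\theta$ and the slow eigenvalues $|\mu|\ge\theta$. Lemma A.1 gives a rate $\theta_1<\theta$ and a map $g$ from $E_{\rm f}$ to $E_{\rm s}$, defined near zero, on whose graph the state decays like $\theta_1^t$ under zero input. For $\theta=0$ we put $\theta_1=0$ and $g=0$. The quantity
$$s(x):=x_{\rm s}-g(x_{\rm f})$$
measures the slow part of the transient.

**Proposition III.1.** *Fix a plant in $\mathcal P(k,\theta)$. For every sufficiently large $N$ there are $C,r_0>0$ with the following property. Let $0<a\le r\le r_0$ and $\eta:=r^k+\sigma\le a^2$. Suppose that a cycle begins with*
$$|\hat u|\le a,\qquad|s(x)|\le a,\qquad|x_{\rm f}|\le r.\tag{7}$$
*Then $|u_t|\le Ca$ and $|x_t|\le Cr$ during the cycle. At its end, the new estimate $\hat u^+$ and the state $x^+$ satisfy*
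$$|\hat u^+|\le C\frac\eta a,\qquad|s(x^+)|\le C\Big(ar+\frac\eta a\Big),\qquad|x^+_{\rm f}|\le\theta_1^Mr+Ca.\tag{8}$$

The proof is in Appendix C. The essential feature is that a transient of size $r$ affects the new estimate only through $r^k$.

The start establishes (7) for the first cycle. Indeed, for fixed $G$ and small enough $\sigma$, the disturbances change the states and outputs along any input word of that duration by at most $1/G$. By (A1), the recorded outputs are then $f(u)+o(1)$ as $G\to\infty$, uniformly in $u$ and $x_0$. Uniqueness of the minimizer gives $\hat u\to L$, and the last hold gives $x\to x^*$. So (7) holds with $a=r=a_0$ for large $G$.

Below, *for suitable tuning* means for every sufficiently large $N$, then every sufficiently small $a_0$, and then every sufficiently large $G$. The thresholds depend on the plant. They do not depend on the final dither amplitude $\epsilon$.

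### B. Basic model

We first assume that no mode is hidden.

**Proposition III.2.** *Fix a plant in $\mathcal P(k,0)$, and run the loop with $\theta=0$ and $a_{i+1}=\max(a_i^{3/2},\epsilon)$. For suitable tuning there are $b,c,C>0$ such that*
$$|u_t-L|+|x_t-x^*|\le C\big(\exp(-e^{bt})+\epsilon\big)$$
*for all $\epsilon\in[0,a_0]$, $\sigma\le c\epsilon^2$, $x_0\in X$ and $t\ge0$.*

*Proof.* We show inductively that cycle $i$ satisfies (7) with $a=r=a_i$. Here $x_{\rm f}=0$. For small $a_0$ and $c$ we have $\eta\le a_i^3+c\epsilon^2\le a_i^2$. The first two bounds in (8) are therefore at most
$$C(2a_i^2+c\epsilon)\le C(2\sqrt{a_0}+c)\,a_{i+1}\le a_{i+1}.$$
This closes the induction. We have $a_i=\max(a_0^{(3/2)^i},\epsilon)$, and each cycle lasts $M$ steps. The claim follows with $b=\log(3/2)/(2M)$, after enlarging $C$ to cover the start. ∎

The plant itself thus reaches an $\mathcal O(\epsilon)$-neighborhood of its optimum in $\mathcal O(\log\log(1/\epsilon))$ steps. Holding the exact input $L$ generally takes a multiple of $\log(1/\epsilon)$ steps.

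### C. Including hidden modes

Hidden modes may remain after steering. Extrapolation then suppresses their effect on the input.

**Proposition III.3.** *Let $0<\theta<1$ and $\theta^{k/2}\le\gamma\le\theta$. Fix a plant in $\mathcal P(k,\theta)$, and run the loop with $a_i=\max(a_0\gamma^{iM},\epsilon)$. For suitable tuning there are $c,C>0$ such that*
$$\begin{aligned}|u_t-L|&\le C(\gamma^t+\epsilon),\\ |x_t-x^*|&\le C(\theta^t+\epsilon),\\ |L_t-L|&\le C\big((\theta^k/\gamma)^t+\epsilon^{k-1}+\sigma/\epsilon\big)\end{aligned}$$
*for all $\epsilon\in[0,a_0]$, $\sigma\le c\epsilon^2$, $x_0\in X$ and $t\ge0$. For $\epsilon=\sigma=0$, the term $\sigma/\epsilon$ is read as zero.*

*Proof.* With $C$ from (8), put
$$R:=1+\frac C{\theta^M-\theta_1^M},\qquad r_i:=R\max(a_0\theta^{iM},\epsilon).$$
Then $a_i\le r_i/R$, and $r_i\le r_0$ for small $a_0$. Take $c\le a_0\le1$. Since $\theta^k\le\gamma^2$ and $k\ge3$,
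$$\eta_i:=r_i^k+\sigma\le(R^k+1)a_0a_i^2,$$
which is at most $a_i^2$ for small $a_0$.

Suppose that cycle $i$ satisfies (7) with $a_i$ and $r_i$. For small $a_0$, the first two bounds in (8) are at most
$$C(R+R^k+1)a_0a_i\le\gamma^Ma_i\le a_{i+1}.$$
The third is at most $(\theta_1^M+C/R)r_i\le\theta^Mr_i\le r_{i+1}$. Hence (7) holds in every cycle, which gives the bounds on $u_t$ and $x_t$.

Finally, the estimate produced by cycle $i$ has error at most
$$C\eta_i/a_i\le CR^k\big((\theta^k/\gamma)^{iM}+\epsilon^{k-1}\big)+C\sigma/\epsilon.$$
Enlarging $C$ covers the start and the first cycle. ∎

**Corollary III.4.** *Let a $C^\infty$ plant satisfy (A1) and (A2), and let $\sigma=0$. For every $\gamma\in(0,1)$, the loop can be tuned so that $u_t-L=\mathcal O(\gamma^t)$.*

*Proof.* Choose $\theta<1$ above both $\gamma$ and the spectral radius of $A$. Then choose $k\ge3$ with $\theta^{k/2}\le\gamma$, and apply Proposition III.3 with $\epsilon=0$. ∎

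When $\theta$ exceeds the spectral radius of $A$, as in this corollary, the loop can be simplified. Then $s\equiv0$, and Steps 1 and 3 can be omitted. One holds each input $\hat u+a\xi$ for $2N+1$ steps and applies (2) to the measured outputs. The first and third parts of Appendix C prove (8) for this cycle, with $M=k^m(2N+1)$.

### D. Including a drift

A lower bound must allow tuning, but must exclude a controller that simply knows $L$. We therefore call a convergence bound *attainable* on a class if there is a countable family of controllers such that, for each plant in the class and $\sigma=0$, some member achieves the bound from every $x_0$. The implied constants may depend on the plant. Our loops with $\epsilon=0$ and rational $a_0$ form such a family.

**Proposition III.5.**

*(a) Let $\beta,\gamma,\theta\in(0,1)$. The joint bound $u_t-L=\mathcal O(\gamma^t)$, $L_t-L=\mathcal O(\beta^t)$ is attainable on $\mathcal P(k,\theta)$ if and only if*
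$$\gamma\ge\theta^{k/2}\qquad\text{and}\qquad\beta\min(\gamma,\theta)\ge\theta^k.\tag{9}$$

*(b) The bound $u_t-L=\mathcal O(\exp(-k^t))$ is not attainable on $\mathcal P(k,0)$, even on its static maps.*

*Proof.* Sufficiency in (a) is Proposition III.3 with $\min(\gamma,\theta)$ in place of $\gamma$. Appendix D shows that the second inequality in (9) is necessary, using a perturbed quadratic objective with one exponential drift. A controller may always report $L_t:=u_t$, so that inequality also holds with $\beta=\gamma$. This gives $\gamma^2\ge\theta^k$. Part (b) is also proved in Appendix D. ∎

In [10], a small dither competes with fast convergence. Condition (9) shows how much of this competition is unavoidable. For $\theta^{k/2}\le\gamma\le\theta$, the best possible product of the two convergence factors is exactly $\theta^k$.

## IV. Examples

### A. Simple model

Consider $x_{t+1}=\alpha x_t+(1-\alpha)u_t$ and $y_t=(x_t-L)^2$ on $X=[-1,1]$, with $0<\alpha<1$ and $|L|<1$. The linearized output vanishes at the optimum. The mode $\alpha$ is nevertheless not hidden, because $B\neq0$ and
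$$\partial_x\partial_uH(x;uL)=2\alpha(1-\alpha)\ne0.$$
Proposition III.2 gives doubly exponential convergence however close $\alpha$ is to one.

### B. Including noise

The simulations in [10] tolerate noise of order $\epsilon^2$ and fail for noise of order $\epsilon$. The condition $\sigma\le c\epsilon^2$ gives the same scaling for general plants. For small $\sigma$, the choice $\epsilon=\sqrt{\sigma/c}$ leaves a steady-state cost gap $f(u_t)-f(L)$ of order $\sigma$. The choice $\epsilon=\sigma^{1/k}$ in Proposition III.3 leaves an estimation error of order $\sigma^{1-1/k}$.

### C. Including a drift

The sampled drift model of [10] is $y_t=(u_t-L-x_t)^2$ with $x_{t+1}=e^{-\delta T}x_t$. It is $C^\infty$, so Corollary III.4 gives every exponential input rate. No smallness of the initial drift is needed.

Now consider all $C^4$ plants whose hidden modes decay at a rate above $\delta$. By (9), the best input rate is $2\delta$. The best estimation rate is $3\delta$, and it can be reached only with an input rate of at most $\delta$.

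## V. Summary and outlook

For stable $C^k$ plants with a unique nondegenerate optimum, the settling rate of the plant does not bound the asymptotic rate of sampled-data ES. Slow modes that are not hidden can be steered out of the transient. Hidden modes impose the exact limit (9).

The results concern rates as the required accuracy increases. The constants include an initial grid search and may be large. We have no explicit bound on the dither length $D$, and Steps 1 and 3 require nonconvex optimization whose computing time is not counted. The simplified loop after Corollary III.4 avoids those two steps. We have not tested either loop numerically. Short explicit dithers, efficient steering, the best constant $b$, and lower bounds for randomized controllers are left open.

## Appendix

### A. Calculus lemmata

We keep $L=0$ and $x^*=0$. Subscripts ${\rm f}$ and ${\rm s}$ denote components in the spectral splitting. For $\theta>0$, choose $0<\theta_1<\theta_2<\theta$ and a norm on $E_{\rm f}$ with $\|A_{\rm f}\|<\theta_1$. In all cases, choose a norm on $E_{\rm s}$ with $\|A_{\rm s}\|<1$, and put $|x|:=\max(|x_{\rm f}|,|x_{\rm s}|)$.

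**Lemma A.1.** *There is a map $g$ from a neighborhood of zero in $E_{\rm f}$ to $E_{\rm s}$ with $g(0)=0$ and*
$$|g(\zeta)-g(\zeta')|\le C(|\zeta|+|\zeta'|)|\zeta-\zeta'|.\tag{10}$$
*Orbits of $F(\cdot,0)$ that start near zero on its graph stay on the graph and satisfy $|x_j|\le2\theta_1^j|x_0|$. For $|x|,|u|\le r$ with $r$ small,*
$$s(F(x,u))=A_{\rm s}s(x)+B_{\rm s}u+\mathcal O\big(r(|s(x)|+|u|)\big),\tag{11}$$
$$|F(x,u)_{\rm f}|\le\theta_1|x_{\rm f}|+C(|s(x)|+|u|).\tag{12}$$

*Proof.* For $\theta=0$ take $g=0$. For $\theta>0$, put $\Gamma(x):=F(x,0)-Ax$. Then $|\Gamma(x)-\Gamma(x')|\le C(|x|+|x'|)|x-x'|$ near zero, and $\|A_{\rm s}^{-j}\|\le C\theta_2^{-j}$. On sequences with the norm $\|x\|=\sup_j\theta_1^{-j}|x_j|$, consider the Lyapunov–Perron equation
$$x_j=A_{\rm f}^j\zeta+\sum_{i<j}A_{\rm f}^{j-1-i}\Gamma_{\rm f}(x_i)-\sum_{i\ge j}A_{\rm s}^{j-1-i}\Gamma_{\rm s}(x_i).$$
Its solutions in a small ball are exactly the orbits in that ball with $(x_0)_{\rm f}=\zeta$. By summing geometric series, the right side has Lipschitz constant at most $1/2$ on a sufficiently small ball. For small $\zeta$ there is thus a unique solution $x(\zeta)$, with
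$$\|x(\zeta)\|\le2|\zeta|,\qquad\|x(\zeta)-x(\zeta')\|\le2|\zeta-\zeta'|.$$
Let $g(\zeta)$ be the slow component of $x_0(\zeta)$. The equation at $j=0$ gives (10). A shifted solution is again an orbit in the ball, which gives invariance.

Now put $x^\flat:=x_{\rm f}+g(x_{\rm f})$, so that $x=x^\flat+s(x)$. Then
$$F(x,u)=F(x^\flat,0)+As(x)+Bu+\mathcal O\big(r(|s(x)|+|u|)\big).$$
Together with $s(F(x^\flat,0))=0$ and (10), this gives (11). Together with $F(x^\flat,0)_{\rm f}=A_{\rm f}x_{\rm f}+\mathcal O(|x_{\rm f}|^2)$, it gives (12). ∎

**Lemma A.2.** *For large $N$ and small $r$, the following hold.*

*(a) For each $|u|\le r$ there is an admissible $q$ such that, for $|x|\le r$, the outputs $y_j=H(x;u^{j+1})$ satisfy $(q(S)y)_j=f(u)+\mathcal O(r^k)$.*

*(b) There is a polynomial $q$ allowed in (6) such that, along every orbit on the graph of $g$ with $|x_0|\le r$, the sequence $\Omega_j=\Omega_N(x_j)$ satisfies $((S-1)q(S)\Omega)_j=\mathcal O(r^{k-1})$.*

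*Proof.* Let $\Phi$ and $\Psi$ be $C^\kappa$ maps with $\kappa\ge2$ and $\Phi(0)=0$. Let $z(x)$ list the monomials of degrees $1,\dots,\kappa-1$. Taylor's formula gives matrices $\mathcal A,\mathcal B$ with
$$z(\Phi(x))=\mathcal Az(x)+\mathcal O(|x|^\kappa),\qquad\Psi(x)-\Psi(0)=\mathcal Bz(x)+\mathcal O(|x|^\kappa).$$
The matrix $\mathcal A$ is block triangular. Its eigenvalues are products of between $1$ and $\kappa-1$ eigenvalues of $D\Phi(0)$. Let $\chi$ be its characteristic polynomial, whose degree depends only on $n$ and $\kappa$. Along an orbit of $\Phi$ near zero, put $\psi_j:=\Psi(x_j)-\Psi(0)$. The Cayley–Hamilton theorem gives
$$(\chi(S)\psi)_j=\mathcal O(|x_j|^\kappa).\tag{13}$$

For (a), apply this with $\kappa=k$ to $F(\cdot,u)$ and $h(\cdot,u)$, centered at $\ell(u)$. The orbit stays $\mathcal O(r)$ because $\|A\|<1$. For small $u$, the Taylor constants are uniform and the roots of $\chi$ lie in a fixed disc of radius below one. So $q:=\chi/\chi(1)$ has bounded coefficients and is admissible for large $N$.

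Part (b) is trivial for $\theta=0$. Otherwise apply (13) with $\kappa=k-1$ to $F(\cdot,0)$ and $\Omega_N$. In the weighted norm of Lemma A.1, $\psi$ is bounded and $\|\chi(S)\psi\|=\mathcal O(r^{k-1})$. The shift has norm at most $\theta_1$. Hence $S-\mu$ is bounded below by $\theta_2-\theta_1$ whenever $|\mu|>\theta_2$. We may therefore delete all such factors from $\chi$ at the cost of a constant. The remaining monic real polynomial $q$ has its roots in $|z|\le\theta_2$, so it is allowed for large $N$. The factor $S-1$ removes $\Omega_N(0)$. ∎

### B. Proof of Equation (5)

For a nonempty word $w$ over $\Xi$, put $\Delta_w:=Y(\pi;w)-Y(\pi';w)\in\mathbb R[\pi,\pi']$. Let $I(w)$ be the ideal generated by the $\Delta_{w'}$ for all nonempty prefixes $w'$ of $w$. By Hilbert's basis theorem, this family of ideals has a maximal member $I(d)$.

Since $I(d)\subset I(dw)$, the two ideals are equal. Thus $\Delta_{dw}$ is a combination of the $\Delta_{d_0\dots d_j}$ with polynomial coefficients. These coefficients are bounded on $\Pi\times\Pi$, which proves (5) for words over $\Xi$.

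By (4), $\Delta_{dw}$ has degree below $k$ in each coordinate of each letter of $w$. Lagrange interpolation on $\Xi$ therefore extends (5) to words over $\mathbb R^m$, with the stated uniformity. ∎

### C. Proof of Proposition III.1

Constants may depend on the plant and on $N$, but not on $a,r,\sigma$. Constants denoted $C_0$ are also independent of $N$. We decrease $r_0$ after fixing $N$.

*Size of the signals.* The words applied or predicted in a cycle have bounded length, and their letters are $\mathcal O(a)$. Since $\sigma\le a^2$, all corresponding states are $\mathcal O(r)$. By (11), they satisfy $s=\mathcal O(a)$. Iterating (12), with the additional disturbance $\mathcal O(\sigma)$, gives the third bound in (8).

Let $\bar x$ be the state after Step 1. During that step $|u_t|\le C_0a$. For small $r_0$, (11) gives
$$|s(x_{t+1})|\le\tfrac12(1+\|A_{\rm s}\|)\,|s(x_t)|+C_0a.$$
Consequently,
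$$|s(\bar x)|\le C_0a.\tag{14}$$

*Prediction.* Let $z(x)$ now list the monomials of degrees $0,\dots,k-1$. For $x,u=\mathcal O(r)$, Taylor's formula gives
$$z(F(x,u))=\tilde P(u)z(x)+\mathcal O(r^k),\qquad h(x,u)=\tilde W(u)z(x)+\mathcal O(r^k),$$
where $\tilde P$ and $\tilde W$ are fixed polynomials of degree below $k$. Substitute $u=\hat u+a\xi$, let $z_0$ be $z$ of the initial state, and pad with zeros. This gives a model (4) whose parameters are bounded by $C_0$. For large $N$, its parameter vector $\pi$ lies in $\Pi$.

This model reproduces the outputs of Step 1 up to $\mathcal O(\eta)$. It also reproduces, up to $\mathcal O(\eta)$, every undisturbed continuation from $\bar x$ used in Steps 2 and 3. By minimality, $\hat\pi$ fits the outputs of Step 1 up to $\mathcal O(\eta)$ as well. Applying (5) to $\pi$ and $\hat\pi$ gives
$$\hat H(w)=H(\bar x;w)+\mathcal O(\eta)\tag{15}$$
for all those continuations.

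*Extrapolation.* By (15), Lemma A.2(a) and (3), the limit extracted at $\xi\in\Xi$ is $f(\hat u+a\xi)+\mathcal O(\eta)$. On bounded sets, the function $\xi\mapsto f(\hat u+a\xi)$ differs from its Taylor polynomial of degree $k-1$ by $\mathcal O(a^k)$ in the $C^1$ norm. Interpolation reproduces that polynomial. Hence
$$\nabla Q(\xi)=a\nabla f(\hat u+a\xi)+\mathcal O(\eta),\qquad|\xi|\le1.$$
The point $-\hat u/a$ lies in the unit ball, and there $\nabla Q=\mathcal O(\eta)$. By the choice of $\hat\xi$, we get $a\nabla f(\hat u^+)=\mathcal O(\eta)$. Since $|\hat u^+|\le2a$ is small and $\nabla^2f(0)$ is invertible, the first bound in (8) follows.

*Steering.* Put $\rho:=ar+\eta/a$. The quantities $a^2$, $r^{k-1}$, $\eta$ and $|\hat u^+|$ are all $\mathcal O(\rho)$.

For a candidate $v$, let $x(v)$ be the undisturbed state reached from $\bar x$ by the inputs $v_0,\dots,v_{N-1}$. Put $s_v:=s(x(v))=\mathcal O(a)$. Let $x_i$ and $x_i^\flat$ be the orbits of $x(v)$ and $x(v)^\flat$ under zero input. Then
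$$\hat\Omega_i(v)=\Omega_N(x_i)+\mathcal O(\rho),\qquad0\le i\le3N+1.$$
Indeed, (15) contributes $\mathcal O(\eta/a)$, the central differences contribute $\mathcal O(a^2)$, and replacing $\hat u^+$ by zero contributes $\mathcal O(|\hat u^+|)$.

Moreover, $x_i-x_i^\flat=A_{\rm s}^is_v+\mathcal O(ar)$, and $\Omega_N$ is $C^2$. With $\mathcal C:=D\Omega_N(0)$, we obtain, uniformly in $v$,
$$\hat\Omega_i(v)=\Omega_N(x_i^\flat)+\mathcal CA_{\rm s}^is_v+\mathcal O(\rho).\tag{16}$$

No eigenvalue of $A_{\rm s}$ is hidden. By the Hautus test, $(A_{\rm s},B_{\rm s})$ is controllable. The kernels of $D\Omega_N(0)$ decrease with $N$ and eventually become constant. So $(\mathcal C|_{E_{\rm s}},A_{\rm s})$ is observable for large $N$.

Choose $v_0,\dots,v_{n-1}$ to steer the linear system $(A_{\rm s},B_{\rm s})$ from $s(\bar x)$ to zero, and let the other $v_j$ vanish. By (14), we can take $|v_j|\le C_0a\le Na$. By (11), this choice gives $s_v=\mathcal O(ar)$. Take $p=q$ from Lemma A.2(b). Then (16) shows that the minimum of (6) is $\mathcal O(\rho)$.

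Now let $(v,p)$ be the minimizer selected by the loop. Apply $q(S)$ to the sequence in (6). The coefficients of $p$ are bounded, so (16) and Lemma A.2(b) yield
$$\mathcal CA_{\rm s}^i(A_{\rm s}-I)p(A_{\rm s})q(A_{\rm s})s_v=\mathcal O(\rho),\qquad0\le i\le N.$$
The matrix $A_{\rm s}-I$ is invertible. For $\theta>0$, the roots of $p$ and $q$ have distance at least $\theta/N$ from the spectrum of $A_{\rm s}$. For $\theta=0$, we have $p=q=1$. In both cases $p(A_{\rm s})q(A_{\rm s})$ has a uniformly bounded inverse. Observability now gives $s_v=\mathcal O(\rho)$.

The actual final state differs from $x(v)$ by $\mathcal O(|\hat u^+|+\sigma)=\mathcal O(\rho)$. This proves the second bound in (8). ∎

### D. Proof of the lower bounds in Proposition III.5

*Part (a).* Suppose that $\beta\min(\gamma,\theta)<\theta^k$. Choose $0<\mu<\theta$ with $\beta\min(\gamma,\mu)<\mu^k$. Consider the plants
$$x_{t+1}=\mu x_t,\qquad y_t=|u_t|^2+\varphi(x_t,u_t),\qquad X=[0,1],\quad x_0=1.$$
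Let $\|\cdot\|$ denote the $C^k$ norm on $[-2,2]^{1+m}$, and require $\|\varphi\|<c_0$. For small $c_0$, we have $I\le\nabla^2f\le3I$, and the minimizer $L(\varphi)$ is interior to $U$ and Lipschitz in $\varphi$. All these plants belong to $\mathcal P(k,\theta)$. For two of them and $\delta>0$,
$$\nabla_u\Delta(0,L(\varphi))=\delta\mathbf e_1\quad\Longrightarrow\quad\delta/3\le|L(\varphi+\Delta)-L(\varphi)|\le\delta.\tag{17}$$
Define the *score* of a controller at time $t$ as $\max(\gamma^{-t}|u_t-L|,\ \beta^{-t}|L_t-L|)$.

**Claim.** *Given $\varphi$, a controller, integers $j,t_0$ and a small $\tau>0$, there are $t>t_0$ and $\Delta$ such that $\|\Delta\|\le\tau$, $\Delta$ vanishes for $x\ge\mu^{t_0}$, and the score on $\varphi+\Delta$ at time $t$ exceeds $j$.*

If the scores on $\varphi$ are unbounded, take $\Delta=0$. Otherwise let $C$ bound them. Let $u_i$ be the inputs on $\varphi$, write $L=L(\varphi)$, and put $\delta:=3(C+j+1)\beta^t$. Let $\chi$ be a smooth function that equals one near zero and vanishes on $[1,\infty)$.

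If $\gamma\ge\mu$, then $\beta<\mu^{k-1}$. Put
$$\Delta:=\delta\,(u-L)_1\,\chi(|x|/\mu^t)\,\chi(|u-L|/\mu^t).$$
Its norm is $\mathcal O(\beta^t\mu^{-(k-1)t})$, which tends to zero.

If $\gamma<\mu$, then $\beta\gamma<\mu^k$. Take a smooth $\psi$ supported in $(\mu,1/\mu)$ with $\psi(1)=1$, and put
$$\Delta:=\delta\,\chi(|x|/\mu^{t_0})\Big[(u-L)_1-\sum_{i<t}(u_i-L)_1\,\psi(x/\mu^i)\Big].$$
Since $|u_i-L|\le C\gamma^i$,
$$\|\Delta\|=\mathcal O\Big(\beta^t\sum_{i<t}(\gamma/\mu^k)^i\Big)=\mathcal O\big(t\beta^t+t(\beta\gamma/\mu^k)^t\big),$$
which also tends to zero.

In both cases $\Delta(\mu^i,u_i)=0$ for $i<t$. By induction on $i$, the controller receives the same outputs on both plants before time $t$. It therefore reports the same $L_t$. By (17),
$$|L_t-L(\varphi+\Delta)|\ge\delta/3-C\beta^t>j\beta^t.$$
Taking $t$ large proves the claim.

Given a countable family, list its members as $K_1,K_2,\dots$ so that each appears infinitely often. Start from $\varphi=0$. At stage $j$, apply the claim to $K_j$, with $t_0$ the time found at the previous stage, and add $\Delta$ to $\varphi$. Later stages leave the inputs and estimates at the earlier times unchanged.

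Choose the tolerances $\tau$ so small that the perturbations sum in $C^k$ to a function of norm below $c_0$, and that later changes of $L$ lower each recorded score by at most one. On the limiting plant, every member of the family has unbounded score. The joint bound is therefore not attainable.

*Part (b).* Use the static maps $|u|^2+\varphi(u)$ and the score $|u_t-L|\exp(k^t)$. We prove the claim with $\Delta$ required to vanish on a given finite set $E$. The same iteration then applies, with $E$ the set of inputs used at earlier stages.

We modify the map as the controller runs. Before time $i$, let $L^{(i)}$ be the current minimizer. We maintain $r_i\in(0,1]$ such that every point of $E\cup\{u_0,\dots,u_{i-1}\}$ either equals $L^{(i)}$ or has distance at least $r_i$ from it. Put $\delta:=\tau'2^{-i}r_i^{k-1}$, where $0<\tau'\le1/2$.

If $|u_i-L^{(i)}|\ge\delta/6$, change nothing. Otherwise add
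$$\delta\,(u-L^{(i)})_1\,\chi(|u-L^{(i)}|/r_i).$$
This function vanishes on $E$ and at all earlier inputs, and its norm is $\mathcal O(\tau'2^{-i})$. By (17), it moves the minimizer by at least $\delta/3$ and at most $\delta\le r_i/2$.

In either case we may take $r_{i+1}=\delta/6$, and $|u_i-L^{(i+1)}|\ge r_{i+1}$. For small $\tau'$, the total perturbation has norm at most $\tau$. The recursion gives $\log(1/r_i)=\mathcal O((k-1)^i)$. Stopping at a large time $t$ therefore makes the score exceed $j$. ∎
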